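\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{Recovering the ages and the stimulus from a single density of potentials
in the noisy leaky integrate-and-fire model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuronal noise can be described by the Fokker-Planck equation of the noisy leaky
integrate-and-fire model, or by an age-structured escape rate model. Dumont, Henry and
Tarniceriu expressed the density of ages through the past of the density of potentials, for a
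constant stimulus and for ages smaller than the elapsed time. In this paper we show that the
past is not needed, the noise intensity and the reset potential being known. For a known
bounded stimulus and compatible initial data, an explicit transform gives the density of all
ages from the density of potentials at one time. If the bounded stimulus and the initial density
are both unknown, then the density of potentials at one time $t>0$, on any neighborhood of the
reset potential, determines the initial density, and the stimulus and firing rate on $(0,t)$.
Finally, for a known constant stimulus and compatible data, we find the exact order of
stability: an $L^1$ error $\varepsilon$ on the density of potentials causes a worst-case error
of order $1/\log(1/\varepsilon)$ on the distribution function of the ages, measured in $L^1$ of
a bounded interval.
\end{abstract}

\section{Introduction}

A neuron which receives the same stimulus twice does not produce the same spike train twice.
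Two ways of modeling this variability are in common use \cite{GK}. In the first, a white noise
is added to the membrane potential and a spike is emitted at a fixed threshold. This is the
noisy leaky integrate-and-fire (NLIF) model, whose density of potentials $p(t,v)$ solves a
Fokker-Planck (FP) equation. In the second, the cell fires at a random time, with a rate
depending on its age, that is, on the time since its last spike. The density of ages $n(t,a)$
then solves an age-structured (AS) system.

Approximate correspondences between the two models are given in \cite{PG,Schwalger}. The exact
ones are due to Dumont, Henry and Tarniceriu; see also the survey \cite[Section 4.9.7]{CR}.
In \cite{DHT1} they constructed an integral transform which sends $n(t,\cdot)$ to $p(t,\cdot)$
whenever it sends $n_0$ to $p_0$. Such initial data are called compatible. In the opposite
direction, the main theorem of \cite{DHT2} states that, for a constant stimulus and a common
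firing rate,
\begin{equation}\label{old}
n(t,a)=-\frac{\partial}{\partial a}\int_{-\infty}^1\psi(a,v)\,p(t-a,v)\dd v,\qquad 0\le a<t,
\end{equation}
where $\psi(a,v)$ is the probability of not firing for a time $a$ when starting from $v$. For
the ages $a\ge t$, that theorem gives only the total mass. The direct transform was later
extended to time dependent stimuli \cite{DHT3}.

Formula (\ref{old}) uses the whole history of $p$, so it does not tell whether the direct
transform is one-to-one. Indeed, the view expressed in \cite{DHT2} is that the potential carries
no information on the last firing time. We show that the \emph{density} of potentials carries
all of it. Our results are the following.
\begin{itemize}
\item For any known bounded measurable stimulus and compatible data, we invert the direct
transform explicitly (Theorem \ref{T1}). The formula uses only $p(t,\cdot)$ below the reset
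potential, and it holds for all ages, including $a\ge t$.
\item Two solutions of the FP equation, with the same noise intensity and reset potential but
arbitrary bounded stimuli and initial densities, cannot agree near the reset potential at a time
$t>0$ unless the solutions \emph{and the stimuli} agree on all of $(0,t)$ (Theorem \ref{T2}).
\item For a known constant stimulus, the inverse transform has a modulus of continuity of exact
order $1/\log(1/\varepsilon)$, from $L^1$ to a Wasserstein-type distance on bounded intervals of
ages (Theorem \ref{T3}).
\end{itemize}

Several ideas come from other subjects. Backward uniqueness for parabolic equations on a
half-line, without boundary conditions, is known \cite{ESS,DE}, and so is the holomorphic
extension of the final state to a sector \cite{AHS}. Our Lemma \ref{L3} is a constructive form
of this phenomenon. By itself it identifies neither the stimulus nor the firing rate. For that
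we fold the difference of two solutions onto a circle, a step suggested by the classical picture
of the integrator without leak (cf.\ \cite{Knight}), and then apply the Dirichlet quotient
argument of \cite{BT}. Identification of constant input parameters from spike statistics is
studied in \cite{VL}; we know of no earlier result identifying a time dependent stimulus from
one density. Logarithmic rates for recovering the law of a random time from a stopped Brownian
motion appear in \cite{BS}, and M\"untz systems were used for the heat equation on a half-line
in \cite{MZ}. Our stability proof adapts the method of the M\"untz-Jackson theorems
\cite{vG,Newman}.

Section 2 recalls the two models. Section 3 introduces the forward and backward
Chapman-Kolmogorov (CK) kernels and proves the properties that we need. The three theorems are
stated and proved in Section 4, and the last section lists what remains open.

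\section{Two descriptions of neuronal variability}

Throughout the paper the threshold is $1$, and the reset potential $v_r<1$ and the noise
intensity $\sigma>0$ are fixed. We write $\nu=\sigma^2/2$ and $L=1-v_r$. A \emph{stimulus} is a
bounded measurable function $\mu:\R\to\R$. Its values at negative times matter only for ages
$a>t$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Extrinsic noise. The Fokker-Planck system}

Between two spikes the potential follows
\begin{equation}\label{OU}
\mathrm{d}X_t=(\mu(t)-X_t)\dd t+\sigma\dd W_t,
\end{equation}
and it is reset to $v_r$ when it reaches $1$. Its density solves, for $v<1$,
\begin{equation}\label{FP}
\begin{gathered}
\partial_tp+\partial_v[(\mu(t)-v)p]-\nu\,\partial_v^2p=r(t)\,\delta(v-v_r),\\
p(t,1)=0,\qquad r(t)=-\nu\,\partial_vp(t,1),\qquad p(0,\cdot)=p_0,
\end{gathered}
\end{equation}
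with no flux at $-\infty$. Here $p_0$ is any probability density, and the firing rate $r$ is
nonnegative and integrable on bounded intervals. Solutions are understood in the integral form
(\ref{mild}) below. They have mass $1$, and we extend them by zero to $v>1$.

\subsection{Intrinsic noise. The age-structured system}

If a cell of age $a$ fires at time $t$ with rate $S(t,a)$, the density of ages solves
\begin{equation}\label{AS}
\partial_tn+\partial_an+S(t,a)n=0,\qquad n(t,0)=\int_0^\infty S(t,a)n(t,a)\dd a,\qquad
n(0,\cdot)=n_0,
\end{equation}
where $n_0$ is a probability density. The rate which corresponds to the NLIF model is given in
(\ref{hazard}).

\section{The Chapman-Kolmogorov kernels}

\subsection{Forward and backward kernels}

Set
\[
g_\theta(z)=\frac{e^{-z^2/(2\theta)}}{\sqrt{2\pi\theta}},\qquad
\Theta(a)=\nu(1-e^{-2a}),\qquad
Y_{s,t}(w)=e^{-(t-s)}w+\int_s^te^{-(t-u)}\mu(u)\dd u .
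\]
Without threshold, (\ref{OU}) has the transition density
$G(t,v|s,w)=g_{\Theta(t-s)}(v-Y_{s,t}(w))$. Let $\tau$ be the first time at which $X$ reaches
$1$, and let $\varphi(t,v|s,w)$ be the transition density of $X$ killed at $\tau$. By the strong
Markov property,
\begin{equation}\label{Hunt}
0\le\varphi(t,v|s,w)=G(t,v|s,w)-\mathbb{E}_{s,w}\big[G(t,v|\tau,1);\ \tau<t\big],\qquad v\ne1,
\end{equation}
where $\varphi=0$ for $v>1$. We use the standard properties of Dirichlet kernels of uniformly
parabolic equations with locally bounded coefficients \cite{LSU,Lieberman}. The kernel $\varphi$
is positive for $v,w<1$ and satisfies the CK identity. Away from its pole it is a strong
solution of the forward equation in $(t,v)$ and of the backward equation in $(s,w)$, vanishing
at the threshold. The density of $\tau$ is $-\nu\,\partial_v\varphi(\cdot,1|s,w)$.

The survival probability, the survivor function and the escape rate are
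\begin{equation}\label{hazard}
\begin{gathered}
\psi(t|s,w)=\int_{-\infty}^1\varphi(t,v|s,w)\dd v,\qquad \cP(t,a)=\psi(t|t-a,v_r),\\
S(t,a)=-\frac{\nu\,\partial_v\varphi(t,1|t-a,v_r)}{\cP(t,a)}.
\end{gathered}
\end{equation}
The integral form of (\ref{FP}) is
\begin{equation}\label{mild}
p(t,v)=\int_{-\infty}^1\varphi(t,v|0,w)p_0(w)\dd w+\int_0^t\varphi(t,v|s,v_r)r(s)\dd s .
\end{equation}

We also need the kernel $\varphi^\circ$ of $X$ killed on leaving $(v_r,1)$, and the Poisson
kernel
\[
H(t,v|s)=\nu\,\partial_w\varphi^\circ(t,v|s,w)\big|_{w=v_r}\ge0 .
\]
The last exit decomposition reads
\begin{equation}\label{last}
\varphi(t,v|s_0,v_r)=\int_{s_0}^tH(t,v|s)\,\varphi(s,v_r|s_0,v_r)\dd s,\qquad v_r<v<1 .
\end{equation}
To check it, consider $\int_{v_r}^1\varphi^\circ(t,v|s,w)\varphi(s,w|s_0,v_r)\dd w$ as a function
of $s$. It tends to $0$ as $s\downarrow s_0$ and to the left-hand side of (\ref{last}) as
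$s\uparrow t$. By Green's formula, its derivative is the integrand in (\ref{last}).

\subsection{Two estimates}

The first estimate allows us to treat densities of ages with arbitrary tails.

\begin{lemma}\label{L1}
There is $c>0$ such that $\psi(t|s',v_r)\ge c\,\psi(t|s,v_r)\,\psi(s|s',v_r)$ for all $s'<s<t$.
\end{lemma}

\begin{proof}
The process $X$ started from $v_r$ at time $s'$ is Gaussian with nonnegative covariance.
Slepian's inequality \cite{Slepian} says that lowering the covariances of a Gaussian vector, with
means and variances fixed, does not increase the probability that all coordinates lie below
given levels. Comparing $(X|_{[s',s]},X|_{[s,t]})$ with a pair of independent copies, we get
\[
\psi(t|s',v_r)\ge\psi(s|s',v_r)\,\mathbb{P}(X<1\text{ on }[s,t]).
\]
Since $\psi(t|s,\cdot)$ is nonincreasing, the last factor is at least
$\mathbb{P}(X_s\le v_r)\,\psi(t|s,v_r)$. The variable $X_s-v_r$ has mean at most
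$(\|\mu\|_\infty+|v_r|)(1-e^{s'-s})$ and variance at least $\nu(1-e^{s'-s})^2$. Hence
$\mathbb{P}(X_s\le v_r)\ge c$.
\end{proof}

\begin{lemma}\label{L2}
Let $p$ solve (\ref{FP}) and let $0<s_0<t$. Then $p$ is continuous on $[s_0,t]\times\R$, and
there are $K,c_0,\eta_0>0$ such that, for $s_0\le s\le t$, the function $p(s,\cdot)$ is
$K$-Lipschitz on $\R$ and
\[
p(s,1-\eta)\ge c_0\,\eta\qquad\text{for }0\le\eta\le\eta_0 .
\]
\end{lemma}

\begin{proof}
Consider the region $s>0$, $v_r<v\le1$. On its compact subsets the kernels in (\ref{mild}),
extended by zero before their starting times, are uniformly bounded, because $\varphi\le G$. The
local $L^q$ estimates up to the boundary, with $q$ large, show that $p$ is a strong solution
there and that $\partial_vp$ is continuous. As $p>0$ for $v<1$, Hopf's lemma gives
$\partial_vp(s,1)<0$. This proves the lower bound, and shows that $r$ is continuous on $(0,t]$.

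Put $s_1=s_0/2$. By (\ref{Hunt}), (\ref{mild}) and the CK identity, for $s>s_1$ and $v\in\R$,
\begin{equation}\label{free}
p(s,v)=\int G(s,v|s_1,w)p(s_1,w)\dd w+\int_{s_1}^sr(s')\big[G(s,v|s',v_r)-G(s,v|s',1)\big]\dd s'.
\end{equation}
Since $r$ is bounded on $[s_1,t]$, this is continuous. The first term is uniformly Lipschitz in
$v$ for $s\ge s_0$. For $w\in\{v_r,1\}$ and $0<a\le t$ we have
\[
|\partial_vG(s,v|s-a,w)|\le C(|v-w|+a)\,a^{-3/2}e^{-c(v-w)^2/a},
\]
and the integral of this bound over $0<a<t$ is bounded uniformly in $v$.
\end{proof}

\subsection{Reversing the forward equation below the reset potential}

Let $\Delta=\{z\in\mathbb{C}:|\im z|<v_r-\re z\}$ and $v_*=v_r-1$. For $f$ holomorphic in
$\Delta$, $\theta>0$ and $x\in\R$, we define, when the limit exists,
\begin{equation}\label{B}
\cB_\theta f(x)=\lim_{\delta\downarrow0}\sqrt{\frac{2}{\pi\theta}}\;
\im\int_0^{\infty e^{i\pi/4}}
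\exp\Big(\frac{(\zeta+x-v_*)^2}{2\theta}+\delta\zeta^3\Big)f(v_*-\zeta)\dd\zeta .
\end{equation}
The path is the ray $\arg\zeta=\pi/4$, on which $v_*-\zeta\in\Delta$. Note that $\cB_\theta$
does not depend on the stimulus.

\begin{lemma}\label{L3}
Let $s_0<t$, let $q_0\in L^1(-\infty,1)$ and $m\in L^1(s_0,t)$ be nonnegative, and put
\begin{equation}\label{driven}
q(s,v)=\int_{-\infty}^1\varphi(s,v|s_0,w)q_0(w)\dd w+\int_{s_0}^s\varphi(s,v|s',v_r)m(s')\dd s'.
\end{equation}
Then $q(t,\cdot)$ is real analytic on $(v_r,1)$, and its restriction to $(-\infty,v_r)$ has a
holomorphic extension $f$ to $\Delta$. Moreover,
\begin{equation}\label{reverse}
q(s,w)=e^{-(t-s)}\,\cB_{\Theta(t-s)}f\big(Y_{s,t}(w)\big),\qquad s_0<s<t,\quad w<v_r .
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be the flux of $q$ through the threshold. It is nonnegative, and its integral is at most
$\|q_0\|_1+\|m\|_1$. By (\ref{Hunt}), for $v\notin\{v_r,1\}$,
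\begin{equation}\label{Sigma}
q(s,v)=\int_{\{s'<s\}}G(s,v|s',w')\,\Sigma(\mathrm{d}s',\mathrm{d}w'),\qquad
\Sigma=\delta_{s_0}\otimes q_0+m\otimes\delta_{v_r}-j\otimes\delta_1 ,
\end{equation}
and $\Sigma$ is a finite signed measure. To each source point $(s',w')$ we attach
$\theta'=\Theta(t-s')$ and $y=Y_{s',t}(w')$, so that
$q(t,z)=\int g_{\theta'}(z-y)\dd\Sigma$. When $\theta'$ is small, $y$ is close to $v_r$ or to
$1$. The integrand is therefore bounded, locally uniformly in $z$, on the open set where
$\re(z-v_r)^2>0$ and $\re(z-1)^2>0$. This set contains $\Delta$ and $(v_r,1)$, which proves the
analyticity.

Fix now $s$ and $w$, and put $\theta=\Theta(t-s)$ and $x=Y_{s,t}(w)$. One source point
contributes to the integrand of (\ref{B}) the function $e^{\delta\zeta^3}k(\zeta)$, where
\[
k(\zeta)=e^{(\zeta+x-v_*)^2/(2\theta)}g_{\theta'}(\zeta+y-v_*)=k(0)\,e^{\kappa\zeta^2-\beta\zeta},
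\]
\[
\kappa=\frac1{2\theta}-\frac1{2\theta'},\qquad
\beta=\frac{y-v_*}{\theta'}-\frac{x-v_*}{\theta}.
\]
Since $y-v_*\ge1/2$ for small $\theta'$, we have $0<k(0)\le C$ uniformly over the source points.
For $\zeta=\rho e^{i\alpha}$,
\begin{equation}\label{modulus}
|e^{\delta\zeta^3}k(\zeta)|
=k(0)\exp\big(\delta\rho^3\cos3\alpha+\kappa\rho^2\cos2\alpha-\beta\rho\cos\alpha\big).
\end{equation}
At $s'=s$ and $w'\in\{v_r,1\}$ we have $\beta=e^{-(t-s)}(w'-w)/\theta>0$; this is where $w<v_r$
is used. Hence, for a small $h>0$, the source points fall into three groups:
\begin{enumerate}
\item[(i)] $|s'-s|\le h$, where $\beta\ge c$;
\item[(ii)] $s'>s+h$, where $\kappa\le-c$ and $\beta\ge-C$;
\item[(iii)] $s'<s-h$, including $s'=s_0$, where $\kappa\ge c$.
\end{enumerate}
On the ray $\alpha=\pi/4$ we have $|k|\le Ce^{C\rho^2}$ uniformly. In the first two groups this
follows from (\ref{modulus}), and in the third from
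$|g_{\theta'}(z)|\le Ce^{(\im z)^2/(2\theta')}$. So, for $\delta>0$, Fubini's theorem lets us
integrate in $\zeta$ first.

In group (i) we keep the ray $\alpha=\pi/4$. In group (ii) we turn it to $\alpha=\pi/6$, and in
group (iii) to $\alpha=\pi/2$. Cauchy's theorem applies because, in each sector crossed,
$\cos3\alpha$ and $\kappa\cos2\alpha$ are nonpositive and never vanish together. On the three
final rays, (\ref{modulus}) is bounded by $Ce^{-c\rho}$, uniformly in $\delta$ and in the source
point. By dominated convergence the limit in (\ref{B}) exists and equals
\[
\sqrt{\frac{2}{\pi\theta}}\int\im I\dd\Sigma,\qquad I=\int k(\zeta)\dd\zeta,
\]
each $I$ being taken along the final ray of its group.

If $s'>s$, then $\kappa<0$ and the ray can be turned to $\alpha=0$, using $\beta>0$ in group (i).
Thus $\im I=0$. If $s'<s$, then $\kappa>0$ and the ray can be turned in the same way to
$\alpha=\pi/2$. Thus
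\[
\im I=k(0)\int_0^\infty e^{-\kappa\rho^2}\cos(\beta\rho)\dd\rho
=\frac{k(0)}2\sqrt{\frac\pi\kappa}\,e^{-\beta^2/(4\kappa)}
=\sqrt{\frac{\pi\theta}2}\;g_{\theta'-\theta}(x-y).
\]
The set $\{s'=s\}$ is negligible for $|\Sigma|$. Finally, for $s'<s$ we have
$x-y=e^{-(t-s)}(w-Y_{s',s}(w'))$ and $\theta'-\theta=e^{-2(t-s)}\Theta(s-s')$. Hence
$g_{\theta'-\theta}(x-y)=e^{t-s}G(s,w|s',w')$, and (\ref{reverse}) follows from (\ref{Sigma}).
\end{proof}

\section{Links between the FP and AS systems at a single time}

The direct transform of \cite{DHT1,DHT3} acts on a probability density $n$ on $(0,\infty)$ by
\[
\cT_tn(v)=\int_0^\infty\frac{\varphi(t,v|t-a,v_r)}{\cP(t,a)}\,n(a)\dd a .
\]
The initial data are \emph{compatible} if $p_0=\cT_0n_0$. In that case the two systems have the
same firing rate, and
\begin{equation}\label{direct}
p(t,\cdot)=\cT_t\,n(t,\cdot),\qquad t\ge0 .
\end{equation}
Let us recall why. Integration along characteristics gives $n(t,a)=\cP(t,a)m(t-a)$, where
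$m(s)=n(s,0)$ for $s>0$ and $m(s)=n_0(-s)/\cP(0,-s)$ for $s<0$. By the CK identity,
$\cT_tn(t,\cdot)$ is the right-hand side of (\ref{mild}) with $m$ in place of $r$. The boundary
conditions then say that $m$ and $r$ solve the same Volterra equation with a locally bounded
kernel, so $m=r$.

\subsection{From diffusive noise to escape rate, for all ages}

Let $f$ be a function whose restriction to $(-\infty,v_r)$ extends holomorphically to $\Delta$.
For $s<t$ we define
\begin{equation}\label{R}
\cR_tf(s,w)=
\begin{cases}
e^{-(t-s)}\,\cB_{\Theta(t-s)}f\big(Y_{s,t}(w)\big),& w<v_r,\\[6pt]
\displaystyle\int_{-\infty}^sH(s,w|s')\,\lim_{w'\uparrow v_r}\cR_tf(s',w')\dd s',& v_r<w<1.
\end{cases}
\end{equation}
The second line uses only the values given by the first.

\begin{theorem}\label{T1}
Let $\mu$ be a bounded measurable stimulus, let $t\ge0$, let $n$ be any probability density on
$(0,\infty)$, and put $f=\cT_tn$. Then $\cR_tf$ is well defined, the one-sided limit in (\ref{R})
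existing for almost every $s'$, and
\begin{equation}\label{tail}
\int_a^\infty n(a')\dd a'=\int_{-\infty}^1\psi(t|t-a,w)\,\cR_tf(t-a,w)\dd w
\qquad\text{for every }a>0 .
\end{equation}
In particular, if $p$ and $n$ solve (\ref{FP}) and (\ref{AS}) with compatible initial data, then
for every $t\ge0$ and almost every $a\in(0,\infty)$,
\begin{equation}\label{new}
n(t,a)=-\frac{\partial}{\partial a}\int_{-\infty}^1\psi(t|t-a,w)\,\cR_t[p(t,\cdot)](t-a,w)\dd w .
\end{equation}
\end{theorem}

\begin{remark}
In contrast with (\ref{old}), both sides of (\ref{new}) refer to the densities at the same time
$t$. At $t=0$ the formula expresses $n_0$ through $p_0$, and for $a>t$ it supplies the values
left undetermined in \cite[Remark 2]{DHT2}. By analyticity, $n(t,\cdot)$ is determined by
$p(t,\cdot)$ on any open interval below $v_r$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $m(s)=n(t-s)/\psi(t|s,v_r)$ for $s<t$, and
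\[
q(s,v)=\int_{-\infty}^s\varphi(s,v|s',v_r)\,m(s')\dd s',\qquad s\le t,
\]
so that $q(t,\cdot)=f$. Fix $s_0<t$. Comparison with the constant stimulus $\|\mu\|_\infty$ shows
that $\psi(t|s,v_r)$ is bounded below for $s_0\le s<t$, so $m\in L^1(s_0,t)$. By Lemma \ref{L1},
\[
\int_{-\infty}^1q(s_0,v)\dd v=\int_{-\infty}^{s_0}\psi(s_0|s',v_r)\,m(s')\dd s'
\le\frac1{c\,\psi(t|s_0,v_r)}<\infty .
\]
By the CK identity, $q$ has the form (\ref{driven}) with $q_0=q(s_0,\cdot)$. As $s_0$ is
arbitrary, Lemma \ref{L3} gives $q(s,w)=\cR_tf(s,w)$ for all $s<t$ and $w<v_r$.

For almost every $s\in(s_0,t)$, the integral $\int_{s_0}^s(s-s')^{-1/2}m(s')\dd s'$ is finite.
For such $s$, the bound $\varphi\le G$ and dominated convergence in (\ref{driven}) show that
$q(s,\cdot)$ is continuous. So the one-sided limit in (\ref{R}) equals $q(s',v_r)$ for almost
every $s'$. Integrating (\ref{last}) against $m$ and using Tonelli's theorem, we get
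$q(s,w)=\cR_tf(s,w)$ for $v_r<w<1$ as well. Finally, by the CK identity,
\[
\int_{-\infty}^1\psi(t|s,w)\,q(s,w)\dd w=\int_{-\infty}^s\psi(t|s',v_r)\,m(s')\dd s'
=\int_{t-s}^\infty n(a')\dd a' .
\]
This is (\ref{tail}), and (\ref{new}) follows from (\ref{direct}).
\end{proof}

\subsection{From the density of potentials to the stimulus}

The kernels in (\ref{new}) depend on $\mu$. Our main result says that neither knowledge of $\mu$
nor compatibility is needed to determine what has happened since time $0$.

\begin{theorem}\label{T2}
Let $(p,r)$ and $(\tilde p,\tilde r)$ solve (\ref{FP}), with the same $\sigma$ and $v_r$, for
bounded measurable stimuli $\mu,\tilde\mu$ and arbitrary initial probability densities
$p_0,\tilde p_0$. Assume that, at one time $t>0$,
\[
p(t,\cdot)=\tilde p(t,\cdot)\quad\text{on an open interval containing }v_r .
\]
Then $\mu=\tilde\mu$ almost everywhere on $(0,t)$, $p_0=\tilde p_0$, and $p=\tilde p$,
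$r=\tilde r$ on $(0,t]$. In particular, the density $\cP(t,a)r(t-a)$ of the ages $a<t$ is the
same for both solutions.

If moreover $p_0,\tilde p_0$ are compatible with $n_0,\tilde n_0$ and the stimuli agree at
negative times, then $n_0=\tilde n_0$, and the densities agree at all ages.
\end{theorem}

\begin{remark}
This memory is created by the firing mechanism. Without threshold, the density at time $t$ would
depend on $\mu$ only through the number $\int_0^te^{u}\mu(u)\dd u$.
\end{remark}

\begin{remark}
The half-line $v<v_r$ would not be enough in Theorem \ref{T2}. Take $\mu\equiv(1+v_r)/2$, and
let $\phi$ be the second Dirichlet eigenfunction of the FP operator on $(v_r,1)$, with eigenvalue
$-\lambda$. It is odd about the midpoint, so $\phi'(v_r)=\phi'(1)\ne0$. Extend it by zero, and
let $p_\infty$ be the stationary solution. For small $|\epsilon|$, the functions
$p_\infty+\epsilon e^{-\lambda t}\phi$ are probability densities solving (\ref{FP}). They agree
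below $v_r$, but their firing rates differ.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
By the analyticity in Lemma \ref{L3}, $p(t,\cdot)=\tilde p(t,\cdot)$ on $\R$. Call this function
$f$.

\medskip\noindent\emph{Step 1: removing the stimuli.}
Let $M(s)=-\int_s^te^{u-s}\mu(u)\dd u$, so that $M'=\mu-M$ and $M(t)=0$. Set
$u(s,x)=p(s,x+M(s))$. By (\ref{free}), in the sense of distributions on $(0,t)\times\R$,
\begin{equation}\label{moving}
\partial_su=\nu\,\partial_x^2u+\partial_x(xu)
+r(s)\big[\delta(x-v_r+M(s))-\delta(x-1+M(s))\big].
\end{equation}
Since $Y_{s,t}(w)=e^{-(t-s)}(w-M(s))$, Lemma \ref{L3} gives
\[
u(s,x)=e^{-(t-s)}\,\cB_{\Theta(t-s)}f\big(e^{-(t-s)}x\big)\qquad\text{for }x<v_r-M(s).
\]
The right-hand side does not involve $\mu$. Define $\tilde M$ and $\tilde u$ in the same way, and
put
\[
D=u-\tilde u,\qquad \eta=|M-\tilde M|,\qquad b=\min(1-M,\,1-\tilde M).
\]
Then $u=\tilde u$ for $x<b-L$, and both functions vanish for $x\ge b+\eta$. Thus
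\begin{equation}\label{support}
\operatorname{supp}D(s,\cdot)\subset[\,b(s)-L,\ b(s)+\eta(s)\,].
\end{equation}

\medskip\noindent\emph{Step 2: folding.}
On the circle $\R/L\mathbb{Z}$ we define
\[
Q(s,x)=\sum_{k\in\mathbb{Z}}D(s,x+kL),\qquad E(s,x)=\sum_{k\in\mathbb{Z}}(x+kL)\,D(s,x+kL).
\]
The two Dirac masses in (\ref{moving}) are at distance $L$, so they cancel on the circle. The
same holds for $\tilde u$. Therefore
\begin{equation}\label{folded}
\partial_sQ=\nu\,\partial_x^2Q+\partial_xE,\qquad Q(t,\cdot)=0,
\end{equation}
and $Q(s,\cdot)$ has mean zero. We write $\|\cdot\|$ for the $L^2$ norm on the circle.

\medskip\noindent\emph{Step 3: the folding loses no information.}
Let $K,c_0,\eta_0$ be constants of Lemma \ref{L2} valid for both solutions on $[t/2,t]$; note
that $c_0\le K$. Since $\eta$ is continuous and $\eta(t)=0$, there is $t_1\in[t/2,t)$ such that
$\eta\le\min(\eta_0,L/2)$ on $[t_1,t]$. We claim that, on this interval,
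\begin{equation}\label{key}
\eta^{3/2}+\|D\|_{L^2(\R)}+\|E\|\le C\,\|Q\| .
\end{equation}
Fix $s$. By (\ref{support}), $Q(x)=D(x)+D(x+L)$ on the period $(b-L,b)$, and $Q=D$ on
$(b-L+\eta,b)$. At $x=b$, one solution is at its threshold and the other is at distance $\eta$
below its threshold. Hence $|D(b)|\ge c_0\eta$. As $D$ is $2K$-Lipschitz, $|D|\ge c_0\eta/2$ on
$(b-c_0\eta/(4K),b)$. This interval lies in $(b-L+\eta,b)$, so
\[
\|Q\|^2\ge\frac{c_0^3}{16K}\,\eta^3 .
\]
On $(b,b+\eta)$ one solution vanishes and the other is at most $K\eta$. Consequently
\[
\|D\|_{L^2(\R)}\le\|Q\|+2\|D\|_{L^2(b,b+\eta)}\le\|Q\|+2K\eta^{3/2}\le C\|Q\| .
\]
The supports (\ref{support}) stay in a bounded set, so $\|E\|\le C\|D\|_{L^2(\R)}$. This proves
(\ref{key}).

\medskip\noindent\emph{Step 4: backward uniqueness on the circle.}
Let $Z$ be the periodic primitive of $Q$ with mean zero, and let $E_0$ be $E$ minus its mean. By
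(\ref{folded}) and (\ref{key}), on $[t_1,t]$,
\[
Z_s=\nu Z_{xx}+E_0,\qquad\|E_0\|\le C\|Z_x\|,\qquad Z(t)=0 .
\]
Since $Q$ is uniformly Lipschitz in $x$, both $Z_{xx}$ and $Z_s$ are bounded in $L^2$. Hence
$\|Z\|^2$ and $\|Z_x\|^2$ are absolutely continuous in $s$.

Suppose that $Z(s_1)\ne0$ for some $s_1\in[t_1,t)$, and let $s_2\le t$ be the first later time
at which $Z$ vanishes. On $[s_1,s_2)$ put $\Lambda=\|Z_x\|^2/\|Z\|^2$ and $V=Z_{xx}+\Lambda Z$.
Since $V$ is orthogonal to $Z$,
\[
\Lambda'=-\frac{2\langle V,Z_s\rangle}{\|Z\|^2}
=\frac{-2\nu\|V\|^2-2\langle V,E_0\rangle}{\|Z\|^2}
\le\frac{\|E_0\|^2}{2\nu\|Z\|^2}\le C\Lambda .
\]
So $\Lambda$ is bounded on $[s_1,s_2)$. Then
$(\log\|Z\|^2)'\ge-2\nu\Lambda-C\sqrt\Lambda$ is bounded below, which contradicts $Z(s_2)=0$.
Thus $Q=0$ on $[t_1,t]$, and (\ref{key}) gives $M=\tilde M$ and $D=0$ there. It follows that
$p=\tilde p$ on $[t_1,t]$, and that $\mu=M'+M=\tilde\mu$ almost everywhere on this interval.

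\medskip\noindent\emph{Step 5: conclusion.}
Let $t_*$ be the infimum of the times $s>0$ such that $p=\tilde p$ on $[s,t]$ and
$\mu=\tilde\mu$ almost everywhere on $[s,t]$. If $t_*>0$, then
$p(t_*,\cdot)=\tilde p(t_*,\cdot)$ by continuity, and Steps 1--4 applied at $t_*$ give a
contradiction. So $t_*=0$. The fluxes $r$ and $\tilde r$ then agree, and letting $s\downarrow0$
gives $p_0=\tilde p_0$. For $a<t$, the function $\cP(t,a)$ depends only on the stimulus on
$(0,t)$. The last assertion follows from Theorem \ref{T1} at time $0$.
\end{proof}

\begin{remark}
Theorem \ref{T2} has three immediate consequences. First, no bounded stimulus can bring a
different initial density exactly to a given stationary state in finite time. Second, backward
uniqueness holds for the nonlinear network model \cite{CCP} with constant noise, in which
$\mu(t)$ is an affine function of $r(t)$, among solutions with bounded firing rate. Third,
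compatibility is necessary for (\ref{direct}): if (\ref{direct}) holds at one time $t>0$, then
comparing $p$ with the solution $s\mapsto\cT_sn(s,\cdot)$ gives $p_0=\cT_0n_0$.
\end{remark}

\subsection{Stability of the inverse transform}

We now take $\mu$ constant, as in \cite{DHT2}. Then $\cT=\cT_t$ and $\cP(a)=\cP(t,a)$ do not
depend on $t$. For $A>0$ we compare two densities of ages by
\[
d_A(n,\tilde n)=\int_0^A\Big|\int_0^a(n-\tilde n)(a')\dd a'\Big|\dd a ,
\]
which is the Wasserstein distance of order one between the laws of the ages truncated at $A$.

\begin{theorem}\label{T3}
Let $\mu$ be constant and $A>0$. There are $c,C>0$, depending only on $\mu,\sigma,v_r,A$, such
that for $0<\varepsilon\le1/2$,
\[
\frac{c}{\log(1/\varepsilon)}
\le\sup\big\{d_A(n,\tilde n):\ \|\cT n-\cT\tilde n\|_{L^1(-\infty,1)}\le\varepsilon\big\}
\le\frac{C}{\log(1/\varepsilon)} .
\]
The supremum is over all probability densities $n,\tilde n$ on $(0,\infty)$.
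\end{theorem}

\begin{proof}
In the variable $x=(\mu-v)/\sqrt\nu$, the threshold and the reset become points $x_1<x_r$. The
generator is $\partial_x^2-x\partial_x$ on $(x_1,\infty)$, with a Dirichlet condition. Let
$\gamma$ be the standard Gaussian density. Let $0<\lambda_1<\lambda_2<\cdots$ be the eigenvalues
of minus the generator, with eigenfunctions $h_k$ orthonormal in $L^2(\gamma)$ and $h_1>0$. In
this variable, the killed density started from the reset satisfies
\begin{equation}\label{spectral}
\varphi(a,x)=\gamma(x)\sum_ke^{-\lambda_ka}h_k(x_r)h_k(x),\qquad
\int\varphi(a,x)h_k(x)\dd x=e^{-\lambda_ka}h_k(x_r).
\end{equation}

\medskip\noindent\emph{Step 1: reduction to a moment problem.}
The killed kernel is below the free one. On the diagonal, at time $2$, this gives
\begin{equation}\label{Mehler}
\sum_ke^{-2\lambda_k}h_k(x)^2\le(1-e^{-4})^{-1/2}e^{x^2/(1+e^2)}\le2e^{x^2/8}.
\end{equation}
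By the Cauchy-Schwarz inequality, $\varphi(a,x)\le Ce^{-\lambda_1a}\gamma(x)e^{x^2/16}$ for
$a\ge2$. Using $\varphi\le G$ for $a\le2$, we obtain
\[
\cP(a)\le\int\varphi(a,x)e^{x^2/8}\dd x\le Ce^{-\lambda_1a},\qquad a>0 .
\]
Also, by (\ref{spectral}) and (\ref{Mehler}),
$e^{-2\lambda_1a}h_1(x_r)^2\le\cP(a)\int\varphi h_1^2\dd x\le C\cP(a)e^{-\lambda_1a}$. Hence
$\cP(a)\ge ce^{-\lambda_1a}$, and $\int e^{x^2/8}\,\cT n\dd x\le C$ for every probability density
$n$.

Assume that $\|\cT n-\cT\tilde n\|_1\le\varepsilon$, and put
\[
\omega(a)=\frac{e^{-\lambda_1a}}{\cP(a)}\,(n-\tilde n)(a),\qquad
F(z)=\int_0^\infty e^{-za}\omega(a)\dd a .
\]
Then $\|\omega\|_1\le C$, so $|F|\le C$ for $\re z\ge0$. By (\ref{spectral}), (\ref{Mehler}) and
the Cauchy-Schwarz inequality,
\begin{equation}\label{moments}
|h_k(x_r)|\,|F(\lambda_k-\lambda_1)|=\Big|\int(\cT n-\cT\tilde n)\,h_k\dd x\Big|
\le Ce^{\lambda_k}\sqrt\varepsilon .
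\end{equation}

\medskip\noindent\emph{Step 2: enough eigenfunctions are not too small at the reset.}
The function $U_k=h_k\sqrt\gamma$ has norm $1$ in $L^2(x_1,\infty)$ and solves
\begin{equation}\label{Weber}
U''=(x^2/4-1/2-\lambda)\,U
\end{equation}
with $\lambda=\lambda_k$. The eigenvalues are thus the zeros of
$\lambda\mapsto\mathcal{D}_\lambda(x_1)$, where $\mathcal{D}_\lambda$ is the parabolic cylinder
function. For fixed $x_1$ and $\lambda\to+\infty$ one has \cite[Chapter 19]{AS}
\[
\mathcal{D}_\lambda(x_1)=\pi^{-1/2}\,2^{\lambda/2}\,\Gamma\Big(\frac{\lambda+1}2\Big)
\Big[\cos\Big(\frac{\pi\lambda}2-x_1\sqrt\lambda\Big)+o(1)\Big].
\]
So every interval of length $3$ far enough to the right contains an eigenvalue. Every such
interval of length $7$ then contains two eigenvalues $\lambda,\bar\lambda$ with
$1\le\bar\lambda-\lambda\le7$.

Let $y_\lambda$ solve (\ref{Weber}) with $y_\lambda(x_1)=0$ and $y_\lambda'(x_1)=1$. On
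$[x_1,x_r]$, variation of constants gives
$y_\lambda=\lambda^{-1/2}\sin(\sqrt\lambda(x-x_1))+O(\lambda^{-1})$ and $y_\lambda'=O(1)$. Since
$\bar\lambda^{1/2}-\lambda^{1/2}\to0$, for large $\lambda$ we have
\[
(y_\lambda'y_{\bar\lambda}-y_\lambda y_{\bar\lambda}')(x_r)
=(\bar\lambda-\lambda)\int_{x_1}^{x_r}y_\lambda y_{\bar\lambda}\dd x\ge\frac c\lambda .
\]
So one of the two eigenvalues, say $\lambda_k$, satisfies $|y_{\lambda_k}(x_r)|\ge c/\lambda_k$.

Now $U_k=U_k'(x_1)\,y_{\lambda_k}$. The energy identity gives $\int x^2U_k^2\le4\lambda_k+2$, so
at least half of the mass of $U_k^2$ lies in $[x_1,\sqrt{8\lambda_k+4}]$. On this interval the
coefficient in (\ref{Weber}) is $O(\lambda_k)$, and Gronwall's lemma, applied to
$\sqrt{\lambda_k}\,|y|+|y'|$, gives $|y_{\lambda_k}|\le e^{C\lambda_k}$. Thus
$|U_k'(x_1)|\ge e^{-C\lambda_k}$, and so $|h_k(x_r)|\ge e^{-C\lambda_k}$.

We select one such eigenvalue in each interval $[C_0+8j,\,C_0+8j+7]$, $j\ge1$, with $C_0$ large,
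and subtract $\lambda_1$ from it. By (\ref{moments}) we obtain numbers
$0=\alpha_0<\alpha_1<\cdots$ and an integer $K$, independent of $n,\tilde n,\varepsilon$, such
that
\begin{equation}\label{alpha}
\alpha_{j+1}-\alpha_j\ge1,\qquad j\le\alpha_j\le Kj,\qquad|F(\alpha_j)|\le C^{j+1}\sqrt\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
Let $J\ge1$ be an integer and $N=5KJ$. Put $\Pi(z)=\prod_{j=1}^N(z-\alpha_j)/(z+\alpha_j)$, and
let $\Pi_j$ be the same product without its $j$th factor. By (\ref{alpha}),
\[
|\Pi_j(\alpha_j)|\ge\frac{(j-1)!\,(N-j)!}{(2KN)^{N-1}}\ge C^{-N}.
\]
Hence $F_N=\sum_{j=1}^NF(\alpha_j)\Pi_j/\Pi_j(\alpha_j)$ is bounded by $C^N\sqrt\varepsilon$ for
$\re z\ge0$. The bounded function $F-F_N$ vanishes at the zeros of $\Pi$, and $|\Pi|=1$ on the
imaginary axis. The maximum principle for $(F-F_N)/\Pi$ gives
$|F|\le C|\Pi|+C^N\sqrt\varepsilon$.

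Take $z=K\ell$ with $1\le\ell\le J$. For $j>K\ell$, the $j$th factor of $\Pi(z)$ has modulus at
most $e^{-2z/\alpha_j}\le e^{-2\ell/j}$, and the other factors have modulus at most $1$.
Therefore
\begin{equation}\label{Fl}
|F(K\ell)|\le C\Big(\frac{2K\ell}N\Big)^{2\ell}+C^N\sqrt\varepsilon
=C\Big(\frac{2\ell}{5J}\Big)^{2\ell}+C^N\sqrt\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 4: the upper bound.}
By Fubini's theorem, $d_A(n,\tilde n)=\int\chi_0\,(n-\tilde n)\dd a$ for a $1$-Lipschitz function
$\chi_0$ which vanishes for $a\ge A$. Define an even function $\chi$ on $[-1,1]$ by $\chi(0)=0$
and
\[
\chi(e^{-Ka})=\chi_0(a)\,e^{\lambda_1a}\,\cP(a).
\]
Since $\cP$ is Lipschitz on $[0,A]$, the function $\chi$ is bounded by $C$ and $C$-Lipschitz.

We use two classical facts \cite{Timan}. By Jackson's theorem, there is a polynomial
$\sum_{\ell=0}^Jc_\ell\xi^\ell$ within $C/J$ of $\chi$ on $[-1,1]$. By V.~Markov's inequality,
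$|c_\ell|$ is at most $J^\ell/\ell!$ times the maximum modulus of this polynomial on $[-1,1]$.
Thus $\sum|c_\ell|\le Ce^J$ and $|c_\ell|\le C(eJ/\ell)^\ell$ for $\ell\ge1$. With
$|F(0)|\le C\sqrt\varepsilon$, (\ref{Fl}) and $4e/25<1/2$, we get
\begin{align*}
d_A(n,\tilde n)=\int_0^\infty\chi(e^{-Ka})\,\omega(a)\dd a
&\le\frac CJ+\sum_{\ell=0}^J|c_\ell|\,|F(K\ell)|\\
&\le\frac CJ+C\sum_{\ell=1}^J\Big(\frac\ell{2J}\Big)^\ell+C^J\sqrt\varepsilon
\le\frac CJ+C^J\sqrt\varepsilon .
\end{align*}
For small $\varepsilon$ we choose $J=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that
$C^J\le\varepsilon^{-1/4}$. For the remaining values of $\varepsilon$ the bound $d_A\le A$
suffices.

\medskip\noindent\emph{Step 5: the lower bound.}
By (\ref{spectral}), $a\mapsto\varphi(a,\cdot)/\gamma$ is holomorphic from $\{\re a>0\}$ into
$L^2(\gamma)$. Hence $\Phi(a)=\varphi(a,\cdot)/\cP(a)$ is holomorphic near $[A/2,A]$, with values
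in $L^1$. Put $a(\vartheta)=A(3+\cos\vartheta)/4$. For an integer $N\ge1$, let $n_\pm$ be the
density of $a(\vartheta)$ when $\vartheta$ has the density $(1\pm\cos N\vartheta)/\pi$ on
$(0,\pi)$. Then
\[
\cT n_+-\cT n_-=\frac2\pi\int_0^\pi\Phi(a(\vartheta))\cos(N\vartheta)\dd\vartheta
\]
is a Fourier coefficient of an analytic periodic function, so its $L^1$ norm is at most
$Ce^{-cN}$. On the other hand,
\[
d_A(n_+,n_-)=\frac A{2\pi N}\int_0^\pi|\sin N\vartheta|\,\sin\vartheta\dd\vartheta\ge\frac cN .
\]
Taking $N=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ large finishes the proof.
\end{proof}

\section{Conclusions}

Is information lost when the ages are replaced by the potentials? For the NLIF model with a known
bounded stimulus, none is: the direct transform is one-to-one on probability densities, and
(\ref{new}) inverts it at each time and for all ages. When the stimulus is unknown, one density
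of potentials still determines its values since the initial time. This information is fragile,
however. Already for a constant stimulus, Theorem \ref{T3} shows that halving the worst-case
error on the ages requires raising the error on the potentials to a fixed power.

Some questions remain open. Theorem \ref{T2} is a uniqueness statement, and gives neither a
formula nor a stability estimate for the stimulus. We have not extended Theorem \ref{T3} to time
dependent stimuli. Finally, our proofs use the linearity of the leak and a known noise
intensity, so the quadratic and exponential models, and networks whose noise depends on the
activity, call for other arguments.

\end{document}
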